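\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Least-Squares Proof of the\\ Non-Strict Projection Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-strict projection lemma of Meijer, Holicki, van den Eijnden, Scherer and Heemels characterizes, for arbitrary matrices $U$, $V$ and Hermitian $Q$, when the inequality $Q+U^\hop XV+V^\hop X^\hop U\succcurlyeq 0$ has a solution $X$. We give a short proof of this lemma in its full generality. Under the conditions of the lemma, a solution is found by minimizing a suitably weighted Frobenius norm of the left-hand side. The normal equations make the weighted residual block diagonal, and the conditions then force its eigenvalues to be non-negative. Only orthogonal projection and the spectral theorem are used. The same argument handles pairwise multipliers between any finite number of matrices and, if $\ker U\cap\ker V=\{0\}$, produces a solution that is linear in $Q$.
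\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{M}{any} linear matrix inequalities (LMIs) in control contain a variable, such as a controller gain or a slack variable, that enters through a single product and its conjugate transpose. The projection lemma, also called the elimination lemma, removes this variable. It underlies the LMI approach to $H_\infty$ synthesis~\cite{Gahinet1994} and to a long list of other design problems~\cite{Boyd1994,Skelton1998}.

Throughout, $U\in\mathbb{C}^{m\times p}$ and $V\in\mathbb{C}^{n\times p}$ are arbitrary, $Q\in\mathbb{C}^{p\times p}$ is Hermitian, and, for $X\in\mathbb{C}^{m\times n}$,
\begin{equation*}
    M(X)\coloneqq Q+U^\hop XV+V^\hop X^\hop U.
\end{equation*}
With $A_\perp$ denoting a matrix whose columns are a basis of $\ker A$, the classical result reads as follows.

\begin{lemma}[\cite{Boyd1994,Gahinet1994}]\label{lem:strict}
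Some $X$ satisfies $M(X)\succ 0$ if and only if $U_\perp^\hop QU_\perp\succ 0$ and $V_\perp^\hop QV_\perp\succ 0$.
\end{lemma}

\noindent This note is about the non-strict inequality
\begin{equation}\label{eq:lmi}
    M(X)\succcurlyeq 0.
\end{equation}
Here the corresponding conditions
\begin{equation}\label{eq:kernels}
    U_\perp^\hop QU_\perp\succcurlyeq 0\quad\text{and}\quad V_\perp^\hop QV_\perp\succcurlyeq 0
\end{equation}
are necessary but not sufficient, as a variant of~\cite[Example~1]{Meijer2024} shows.

\begin{example}
Let $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $U=V=\begin{bmatrix}1&0\end{bmatrix}$. Then~\eqref{eq:kernels} holds, but $\det M(X)=-1$ for all $X\in\mathbb{C}$.
\end{example}

Helmersson~\cite[Lemma~6.3]{Helmersson1995} showed that~\eqref{eq:kernels} suffices if $\im U^\hop\cap\im V^\hop=\{0\}$. Meijer \emph{et al.}~\cite{Meijer2024} settled the general case. Their non-strict projection lemma (NSPL) states that~\eqref{eq:lmi} is feasible exactly when~\eqref{eq:kernels} and one further coupling condition hold. Their proof, which is the simplest earlier one that we know, starts from a basis with five blocks adapted to the kernels of $U$, $V$ and $Q$. It applies the non-strict Schur complement lemma three times and constructs four blocks of the unknown in three stages, the last of which involves a sufficiently large parameter.

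Inequality~\eqref{eq:lmi} has also been studied in matrix analysis. Tian and von Rosen~\cite{Tian2012} describe its solutions for $Q\preccurlyeq 0$. Liu and Tian~\cite{Liu2011} compute the extremal inertias of $M(X)$ by a simultaneous decomposition of the three given matrices, see also~\cite[Lemma~2.12]{Tian2013}. Equating the least number of negative eigenvalues to zero yields a feasibility test in terms of ranks and inertias. A structured solution in a special case is derived from a non-strict Finsler lemma in~\cite{MeijerFinsler}.

The contribution of this note is a proof of the NSPL that
\begin{enumerate}[label=(\alph*)]
    \item covers all $U$, $V$ and $Q=Q^\hop$ without case distinctions,
    \item needs no adapted basis, Schur complement lemma or large parameter, and invokes none of the results above, and
    \item obtains the whole of $X$ at once, as the solution of a linear least-squares problem.
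\end{enumerate}

The NSPL itself is due to~\cite{Meijer2024}, and our argument for its easy direction, necessity, is the one given there. For sufficiency, we first split off $\ker U\cap\ker V$ orthogonally with respect to the form defined by $Q$. This device is classical and underlies generalized Schur complements~\cite{Albert1969,Ando1979}. Selecting a solution by an extremal problem whose optimality condition is a pattern of zeros is familiar from maximum-determinant matrix completion~\cite{Grone1984}. What is new, as far as we know, is that a least-squares problem does this job for~\eqref{eq:lmi}. Such a problem always has a minimizer, whether or not the LMI is strictly feasible.

Section~\ref{sec:example} shows the idea on an example, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:applications} draws two further consequences from the method, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

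\subsection{Notation}
We write $A^\hop$, $A^+$, $\im A$ and $\|A\|_F$ for the conjugate transpose, pseudoinverse, image and Frobenius norm of $A$. The set $\mathbb{H}^p$ of Hermitian $p\times p$ matrices is a real vector space with inner product $\tr(AB)$. The Euclidean orthogonal complement of a subspace $\mathcal{S}$ is $\mathcal{S}^\perp$. We set
\begin{equation*}
    K\coloneqq\begin{bmatrix}U\\V\end{bmatrix},\quad
    J(X)\coloneqq\begin{bmatrix}0&X\\X^\hop&0\end{bmatrix},\quad
    \cW\coloneqq\ker K,
\end{equation*}
so that $\cW=\ker U\cap\ker V$ and $M(X)=Q+K^\hop J(X)K$. The orthogonal projector onto $\im K$ is denoted by $\Pi$.

\section{Motivating example}\label{sec:example}
If $K=I$, then $X$ is simply added to the off-diagonal block of $Q$. Minimizing $\|M(X)\|_F$ erases that block and leaves the two diagonal blocks, which are positive semi-definite by~\eqref{eq:kernels}. In this case, least squares solves the LMI.

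In general a weight is needed. Let $a,b\in\{-1,1\}$, $U=\begin{bmatrix}1&0&0\end{bmatrix}$, $V=\begin{bmatrix}0&1&0\end{bmatrix}$ and
\begin{equation}\label{eq:example}
    Q=Q_{a,b}\coloneqq\begin{bmatrix}1&0&a\\0&1&b\\a&b&1\end{bmatrix}.
\end{equation}
The columns of the matrix $R$ below are orthogonal to $Q\cW$, which is spanned by $q=(a,b,1)^\top$, and they satisfy $KR=I$:
\begin{equation*}
    R=\begin{bmatrix}1&0\\0&1\\-a&-b\end{bmatrix},\quad
    R^\hop M(X)R=\begin{bmatrix}0&X-ab\\\bar{X}-ab&0\end{bmatrix}.
\end{equation*}
Thus~\eqref{eq:lmi} forces $X=ab$, and $M(ab)=qq^\top\succcurlyeq 0$. Minimizing $\|M(X)\|_F$ gives $X=0$ and misses this unique solution, whereas minimizing $\|R^\hop M(X)R\|_F$ finds it. The next section shows that such a weight works whenever~\eqref{eq:lmi} is feasible.

\section{Main result}\label{sec:main}
Call $R\in\mathbb{C}^{p\times(m+n)}$ a \emph{weight} if
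\begin{equation}\label{eq:weight}
    KR=\Pi,\quad R\Pi=R\quad\text{and}\quad \im R\subset(Q\cW)^\perp.
\end{equation}
The first assertion below is the NSPL~\cite[Theorem~1]{Meijer2024}. The second describes how we prove it.

\begin{theorem}\label{thm:main}
Let $U\in\mathbb{C}^{m\times p}$, $V\in\mathbb{C}^{n\times p}$ and $Q\in\mathbb{H}^p$. The LMI~\eqref{eq:lmi} has a solution $X\in\mathbb{C}^{m\times n}$ if and only if~\eqref{eq:kernels} holds and
\begin{equation}\label{eq:coupling}
    \ker U\cap\ker V\cap\{\xi\in\mathbb{C}^p\mid\xi^\hop Q\xi=0\}\subset\ker Q.
\end{equation}
In that case a weight exists and, for any weight $R$, every solution of the linear least-squares problem
\begin{equation}\label{eq:ls}
    \min_{X\in\mathbb{C}^{m\times n}}\|R^\hop M(X)R\|_F
\end{equation}
satisfies~\eqref{eq:lmi}.
\end{theorem}

\noindent The two conditions have separate roles in the proof. Condition~\eqref{eq:coupling} is used only to obtain a weight, and~\eqref{eq:kernels} only to read off signs at the end. Lemma~\ref{lem:strict} and Helmersson's lemma follow from the first assertion, as shown in~\cite[Corollaries~1 and~2]{Meijer2024}.

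\begin{remark}
Under~\eqref{eq:coupling}, an explicit weight is $R=(KP)^+$, where $P$ is the orthogonal projector onto $(Q\cW)^\perp$. The proof is also valid verbatim over $\mathbb{R}$, so a feasible LMI with real data has a real solution.
\end{remark}

\section{Applications}\label{sec:applications}
\subsection{Several multipliers}
Nothing in the proof depends on $K$ having exactly two block rows. It therefore also gives the following result, whose case $k=2$ is the NSPL.

\begin{proposition}\label{prop:several}
Let $k\geqslant 2$, $Q\in\mathbb{H}^p$ and $U_i\in\mathbb{C}^{m_i\times p}$ for $i=1,\dots,k$. Matrices $X_{ij}\in\mathbb{C}^{m_i\times m_j}$, $i<j$, with
\begin{equation*}
    Q+\sum_{i<j}\left(U_i^\hop X_{ij}U_j+U_j^\hop X_{ij}^\hop U_i\right)\succcurlyeq 0
\end{equation*}
exist if and only if both of the following hold:
\begin{enumerate}[label=(\roman*)]
    \item $x^\hop Qx\geqslant 0$ for each $i$ and all $x\in\bigcap_{j\neq i}\ker U_j$.
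    \item $Q\xi=0$ for all $\xi\in\bigcap_{j}\ker U_j$ with $\xi^\hop Q\xi=0$.
\end{enumerate}
\end{proposition}

\subsection{Solutions that are linear in the data}
If $\cW=\{0\}$, the weight does not depend on $Q$.

\begin{proposition}\label{prop:linear}
Let $\ker U\cap\ker V=\{0\}$. There is a real-linear map $L\colon\mathbb{H}^p\to\mathbb{C}^{m\times n}$, depending only on $U$ and $V$, such that $X=L(Q)$ satisfies~\eqref{eq:lmi} for every $Q\in\mathbb{H}^p$ that satisfies~\eqref{eq:kernels}.
\end{proposition}

\noindent For such fixed $U$ and $V$, a pointwise feasible LMI in which $Q$ is polynomial in real parameters thus has a polynomial solution of no higher degree. The assumption on the kernels cannot be dropped. In~\eqref{eq:example} we have $Q_{1,1}+Q_{-1,-1}=Q_{1,-1}+Q_{-1,1}$, while the corresponding unique solutions add up to $2$ on the left and to $-2$ on the right.

\section{Conclusions}\label{sec:conclusions}
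We proved the NSPL by showing that, whenever the LMI is feasible, a weighted least-squares problem solves it. The coupling condition supplies the weight, the normal equations make the residual block diagonal, and the kernel conditions make it positive semi-definite. The argument carries over to several multipliers and, if the kernels of $U$ and $V$ intersect trivially, yields a solution that is linear in $Q$.

\section*{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
For every $X$, the definition of $M(X)$ gives
\begin{align}
    x^\hop M(X)x&=x^\hop Qx&&\text{for }x\in\ker U\cup\ker V,\label{eq:agree1}\\
    M(X)w&=Qw&&\text{for }w\in\cW.\label{eq:agree2}
\end{align}

{\bf Necessity:} If $M(X)\succcurlyeq 0$, then~\eqref{eq:agree1} gives~\eqref{eq:kernels}. If, in addition, $\xi\in\cW$ and $\xi^\hop Q\xi=0$, then $M(X)^{1/2}\xi=0$ by~\eqref{eq:agree1}, and so $Q\xi=M(X)\xi=0$ by~\eqref{eq:agree2}.

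{\bf Sufficiency:} Assume~\eqref{eq:kernels} and~\eqref{eq:coupling}.

\emph{Step 1: A weight exists.} Put $\cC=(Q\cW)^\perp$. A vector orthogonal to both $\cC$ and $\cW$ has the form $Qw$ with $w\in\cW$ and $w^\hop Qw=0$, so it vanishes by~\eqref{eq:coupling}. Hence $\cC+\cW=\mathbb{C}^p$, and $K$ maps $\cC$ onto $\im K$. A linear right inverse of this map, extended by zero on $(\im K)^\perp$, satisfies~\eqref{eq:weight}.

\emph{Step 2: The residual is block diagonal.} Let $R$ be any weight. The matrices
\begin{equation*}
    R^\hop M(X)R=R^\hop QR+\Pi J(X)\Pi,\qquad X\in\mathbb{C}^{m\times n},
\end{equation*}
form an affine subspace of $\mathbb{H}^{m+n}$. It has an element of least norm, so~\eqref{eq:ls} has a solution. Fix any solution $X$ and put $D=R^\hop M(X)R$. Then $D$ is orthogonal to every $\Pi J(Y)\Pi$, and $D=\Pi D\Pi$ because $R=R\Pi$. Taking for $Y$ the upper right $m\times n$ block $D_{12}$ of $D$ gives
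\begin{equation*}
    0=\tr\bigl(D\,\Pi J(D_{12})\Pi\bigr)=\tr\bigl(DJ(D_{12})\bigr)=2\|D_{12}\|_F^2.
\end{equation*}

\emph{Step 3: Signs.} Being block diagonal, $D$ has an orthonormal basis of eigenvectors of the forms $\left[\begin{smallmatrix}u\\0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0\\v\end{smallmatrix}\right]$. Let $y$ be one of them, with eigenvalue $\lambda\neq 0$. Then $y\in\im D\subset\im\Pi$, so $x=Ry$ satisfies $Kx=y$. This means that $Vx=0$ or $Ux=0$. By~\eqref{eq:agree1} and~\eqref{eq:kernels},
\begin{equation*}
    \lambda=y^\hop Dy=x^\hop M(X)x=x^\hop Qx\geqslant 0.
\end{equation*}
Thus $D\succcurlyeq 0$. Finally, any $z\in\mathbb{C}^p$ equals $w+RKz$ with $w\in\cW$, since $KRK=K$. By~\eqref{eq:agree2} and~\eqref{eq:weight}, $M(X)w=Qw$ is orthogonal to $RKz$. Therefore
\begin{equation*}
    z^\hop M(X)z=w^\hop Qw+(Kz)^\hop D(Kz)\geqslant 0,
\end{equation*}
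where $w^\hop Qw\geqslant 0$ by~\eqref{eq:kernels}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:several}}
Let $K$ have the block rows $U_1,\dots,U_k$, and let $J(X)$ be the Hermitian matrix with zero diagonal blocks and with the blocks $X_{ij}$ above the diagonal. The matrix in the proposition is $M(X)=Q+K^\hop J(X)K$. Identity~\eqref{eq:agree2} holds with $\cW=\ker K$. Identity~\eqref{eq:agree1} holds whenever $Kx$ is supported in a single block, that is, for the vectors $x$ in~(i).

Now repeat the proof of Theorem~\ref{thm:main} with (i) and (ii) in place of~\eqref{eq:kernels} and~\eqref{eq:coupling}. In Step~2, choose $Y$ such that $J(Y)$ is the block off-diagonal part of $D$, which gives $0=\tr(DJ(Y))=\|J(Y)\|_F^2$. In Step~3, choose eigenvectors that are each supported in a single block. The rest is unchanged.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:linear}}
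Since $\cW=\{0\}$, condition~\eqref{eq:coupling} holds and $R=K^+$ is a weight, for every $Q$. Let $\Phi^+$ be the pseudoinverse of the real-linear map $\Phi(Y)=\Pi J(Y)\Pi$ with respect to the Frobenius norms. Then $L(Q)\coloneqq-\Phi^+(R^\hop QR)$ is real-linear in $Q$ and solves~\eqref{eq:ls}. By Theorem~\ref{thm:main}, it satisfies~\eqref{eq:lmi} whenever~\eqref{eq:kernels} holds.\hfill$\square$

\end{document}
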